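# What local curvature can tell about barriers: sharp limits for the pure spherical 3-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the Hessians at stationary points reveal about barriers in the pure spherical 3-spin model as $N\to\infty$. For two given stationary points below the threshold, we find the lowest barrier of any path built from their two Hessians, and a path that attains it. Our main result concerns one minimum, with energy strictly between the ground state and the threshold, and the lowest index-1 saddle in an explicit cap around it. We obtain the limit law of the height and direction of this saddle, conditionally on the Hessian. The optimal predictor of the height is a ratio of three determinants, and it always explains less than one quarter of the limiting variance. The $o(N)$ softest modes explain none of it. The softest mode is nevertheless the optimal predictor of the direction, with an overlap of order $N^{-1/2}$ and an explicit prefactor.

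---

In simulations of glasses and jammed packings, soft vibrational modes are used to locate low barriers and future rearrangements [1, 2]. Pacco, Biroli and Ros [3] tested this idea in the spherical 3-spin model by bending the geodesic between two stationary points. They found that the softest mode at the starting minimum does not lower the barrier, while another vector $\mathbf v_{\rm Hess}$ built from the same Hessian does. They also suggested that the softest mode is probably uncorrelated with good transition paths. Their tests concern particular uses of the Hessian. Here we optimize over all uses.

We first keep both endpoints given, as in [3]. We then turn to the harder problem in which the destination is unknown, and one must predict the lowest saddle near a minimum. Ros, Biroli and Cammarota [4] located this saddle to leading order in $N$ with a replicated Kac–Rice formula; see also [5, 6]. At that order all minima of equal energy have the same barrier. Whether curvature distinguishes one minimum from another is therefore a question about fluctuations, which turn out to be of order one.

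The closest rigorous result at this precision is the Gumbel law for the ground state, due to Subag and Zeitouni [7], which rests on the moment computations of [8, 9]. Their proof follows nondegenerate minima under a perturbation of the landscape. The lowest saddle is asymptotically degenerate, and according to [4] it does not minimize the energy at its own overlap. We instead compute factorial moments at fixed Hessian.

*The model.* Let $\mathcal E$ be the centered Gaussian cubic form on the unit sphere of $\mathbb R^N$ with covariance $\frac N2(\sigma\cdot\sigma')^3$. Its ground-state and threshold energy densities are $\epsilon_{\rm gs}\approx-1.1717$ and $\epsilon_{\rm th}=-2/\sqrt3$ [8]. We rescale as
$$f=-\frac{\mathcal E}{\sqrt3\,N},\qquad x=-\sqrt3\,\epsilon ,$$
so that the threshold is $x=2$. As in [3], we condition on $\sigma^0$ being stationary with energy density $\epsilon_0$. The Riemannian Hessian of $-f$ at $\sigma^0$ is then $x_0-A$, where $A$ is a GOE matrix of size $n=N-1$ with off-diagonal variance $1/N$. The soft modes are the top eigenvectors of $A$.

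*Paths between two given points.* In this part only, condition also on a stationary point $\sigma^1$ with energy density $\epsilon_1$ and overlap $q\in[0,1)$ with $\sigma^0$. The geodesic is $\sigma_\gamma=\gamma\sigma^1+\beta\sigma^0$, where $\gamma\in[0,1]$ and $\beta=\sqrt{1-\gamma^2(1-q^2)}-\gamma q$. Set
$$\epsilon_{\rm geo}=(\gamma^3+3\gamma^2\beta q)\epsilon_1+(\beta^3+3\beta^2\gamma q)\epsilon_0,\qquad d^2=\frac{\gamma^2\beta^2(1-q^2)^2}{1+q^2}.$$
Call a path from $\sigma^0$ to $\sigma^1$ *curvature-driven* if it is a measurable function of the two points and their Hessians. Its length and shape are unrestricted.

**Theorem 1.** *Let $\epsilon_0,\epsilon_1\le\epsilon_{\rm th}$. With probability tending to one, any curvature-driven path reaches an energy density of at least $\epsilon_{\rm curv}-o(1)$, where*
$$\epsilon_{\rm curv}=\max_{\gamma\in[0,1]}\ \min_{r\in[0,1]}\Big[r^3\epsilon_{\rm geo}-r\sqrt{3(1-r^2)(1-r^2+d^2r^2)}\Big].\tag{1}$$
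*Some curvature-driven path stays below $\epsilon_{\rm curv}+o(1)$ with probability tending to one.*

The optimal deformation applies a resolvent of the interpolated Hessian to $\mathbf v_{\rm Hess}$. For $q=0$ and $\epsilon_0=\epsilon_1=-1.167$, the midpoint energy is about $-0.825$ on the geodesic, $-0.954$ with $\mathbf v_{\rm Hess}$, and $-1.032$ on the optimal path.

*The lowest saddle around one minimum.* Now only $\sigma^0$ is given. Write $x_0=a+1/a$ with $0<a<1$, and define
$$\Psi(\theta,y)=\tfrac12\log[(1+\theta)y]-\frac\theta6-\frac{(3+5\theta)y}{12(1+\theta)}+\frac{3-2\theta+\theta^2}{12y}.$$
There is a unique $\theta>0$ for which $y=(1-\theta^2)/a^2$ exceeds $1$ and $\Psi(\theta,y)=0$ (Appendix C). Put
$$t=y^{-1/2},\qquad b=\frac{1-\theta}a,\qquad c=\frac a{1+\theta},\qquad m=\frac{(1-4\theta+\theta^2)t-(1-5\theta)/t}{6\theta},$$
$$q_*=\sqrt{\frac{1-\theta}{1+\theta}},\qquad x_*=-\sqrt3\,\epsilon_*=t+\frac1t .$$
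The point $(q_*,\epsilon_*)$ is the optimal barrier of [4].

To exclude deep saddles unrelated to $\sigma^0$, we work in the cap $\sigma\cdot\sigma^0\ge\bar q$, where $\bar q\in(0,1)$ solves $2\bar q/(1+\bar q^2)=at$. This is the overlap where the complexity at energy $\epsilon_*$ has its local minimum. Let $\sigma^*$ be the lowest index-1 saddle in the cap, and let $u^*$ be the unit tangent vector at $\sigma^0$ pointing to it. The *barrier* is $B_N=\mathcal E(\sigma^*)-\mathcal E(\sigma^0)$. Finally, set
$$w(\lambda)=\frac{\theta}{(1-a\lambda+a^2)(1-b\lambda+b^2)},\qquad \varphi(\lambda)=\log(1-c\lambda+c^2)+\tfrac12\log w(\lambda).$$

*Results.*

**Theorem 2.** *Fix $\epsilon_{\rm gs}<\epsilon_0<\epsilon_{\rm th}$. With probability tending to one, $\sigma^*$ exists, $\sigma^*\cdot\sigma^0=q_*+o(1)$, and*
$$B_N=N(\epsilon_*-\epsilon_0)+\frac{1+o(1)}{\sqrt3\,m}\log N .$$
*There are constants $c_N$ such that, for every unit tangent vector $v=v(A)$ and all real $z,z'$,*
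$$\mathbb P\Big(c_N-\sqrt3\,mB_N-\operatorname{Tr}\varphi(A)\le z,\ \ \frac{\sqrt N\,u^*\cdot v}{\sqrt{v\cdot w(A)v}}\le z'\ \Big|\ A\Big)\longrightarrow e^{-e^{-z}}\,\Phi(z')$$
*in probability, where $\Phi$ is the standard normal distribution function.*

**Corollary 3.** *Under the same assumption, let $V=\sum_{j\ge1}(a^j+b^j-2c^j)^2/(2j)$.*

1. *The centered barrier has a limit law of variance $(\pi^2/6+V)/(3m^2)$. Every predictor $\hat B(A)$ satisfies $\liminf\mathbb E(B_N-\hat B)^2\ge\pi^2/(18m^2)$. The error of $\hat B=(c_N-\operatorname{Tr}\varphi(A))/(\sqrt3m)$ has a limit law with exactly this variance. The explained share satisfies*
$$0<\frac V{V+\pi^2/6}<\frac14 .$$
2. *If $k=o(N)$, the $k$ softest eigenvalues and their eigenvectors are asymptotically independent of the centered barrier.*
3. *Among all $v(A)$, the softest mode maximizes the scale of $\sqrt N\,u^*\cdot v$. For this mode, $N(u^*\cdot v)^2$ converges in law to $w(2)\chi_1^2$.*

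The explained share is about $13\%$ near the ground state and tends to about $24\%$ at the threshold. At $\epsilon_0=-1.167$, the value used in [3], it is $14\%$. There $q_*\approx0.677$ and $\epsilon_*\approx-1.15767$, in agreement with the value of $\epsilon_*$ in [6]. Also $w(2)\approx270$, against $1$ for a random direction.

*Discussion.* The suggestion of [3] about the softest mode holds for the lowest saddle in a strong form: no direction computed from the Hessian has a nonvanishing overlap with it. Within this limit, however, the softest mode is the best choice. The large value of $w(2)$ suggests that it can look like a good predictor in small systems.

The information on the height is spread over the whole spectrum. It enters through a linear statistic, much as it does in the high-temperature free energy of the 2-spin model [10]. More than three quarters of the variance comes from the cubic couplings. Anharmonic information has recently been used to predict barriers in another mean-field model [11].

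Our proofs are specific to $p=3$. The quantity $B_N$ is the height of the lowest nearby saddle, as in [4]. We make no claim about dynamics, or about the barrier for full decorrelation.

## Appendix A: Geometry and the Kac–Rice formula

Below, $C$ and $c_0$ are positive constants that may change from line to line. We use the Kac–Rice formula and Gaussian concentration freely, as well as the standard bound $\|\nabla^3f\|\le C$, which holds with probability $1-e^{-c_0N}$.

Let $\rho$ be the semicircle law on $[-2,2]$. For $x>2$, write $x=t_x+1/t_x$ with $t_x<1$. Then
$$\Omega(x):=\int\log(x-\lambda)\,d\rho=t_x^2/2-\log t_x,\qquad\Omega'(x)=t_x .$$

Write $\sigma=q\sigma^0+\sqrt s\,u$, where $s=1-q^2$ and $u\perp\sigma^0$ is a unit vector. Let $P$ project onto $\{\sigma^0,u\}^\perp$, and set
$$\nu=u\cdot Au,\qquad\vartheta=|PAu|^2,\qquad\theta_q=\frac s{1+q^2},\qquad e=\frac{q\sigma-\sigma^0}{\sqrt s}.$$
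Then
$$f(\sigma)=x_0q^3/3+qs\nu/2+s^{3/2}Z(u),$$
where $Z$ is independent of $A$ and has covariance $(u\cdot u')^3/(6N)$. For $0<q<1$, the point $\sigma$ is stationary exactly when
$$\sqrt s\,\nabla Z(u)=(x-qA)u,\qquad x:=x_0q+\frac{s\nu}{2q},\tag{A1}$$
and in that case $x=3f(\sigma)$.

The identity $\nabla^2f(\sigma)\sigma^0=\nabla^2f(\sigma^0)\sigma$, also used in [3], gives the Riemannian Hessian of $-f$ at such a point. On $\operatorname{ran}P\oplus\mathbb Re$ it is
$$\mathcal H=\begin{pmatrix}K&PAu\\(PAu)^T&x-\mu\end{pmatrix},\qquad K=P(x-qA-\sqrt sW)P,\qquad\mu=\frac{2q(x_0-qx)}s .$$
Here $W=P\nabla^2Z(u)P$ is GOE and independent of $\nabla Z(u)$. Define
$$S=\mu-x+PAu\cdot K^{-1}PAu .$$
When $K>0$, we have $|\det\mathcal H|=|S|\det K$, and the index is one exactly when $S>0$.

The vector $\nabla Z(u)$ has covariance $(1+2uu^T)/(2N)$. At fixed $A$, the intensity of stationary points is therefore
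$$\frac{C_N}{qs^{1+n/2}}\exp\Big(-\frac Ns\Big[q^2\vartheta+\frac{(x-q\nu)^2}3\Big]\Big)\,\mathbb E_W|\det\mathcal H|\;dq\,du.\tag{A2}$$
Here $du$ is the uniform probability measure and $C_N\asymp\sqrt N(2e)^{N/2}$.

For upper bounds we use $\det^+$, the product of the singular values after raising each to at least $(x_*-2)/4$. For a shifted GOE matrix, $\log\det^+$ is sub-Gaussian with bounded variance. By interlacing, a perturbation of bounded rank costs at most a fixed power of the norm. Averaging (A2) over $A$ thus bounds the intensity by $N^Ce^{N\Sigma}dq\,dx$, locally uniformly in $0<q<1$ and in $x$ near or above $x_*$. The exponent is the complexity of [4]:
$$\begin{aligned}\Sigma(x,q)&=\tfrac12+\tfrac12\log(1+\theta_q)+\Omega(x)-\frac{\nu^2}4-\frac{(x-q\nu)^2}{3s}\\&=\tfrac12+\tfrac12\log(1+\theta_q)+\Omega(x)-\frac{x^2}3+\frac{q^3}6\Big[\frac{(x_0+x)^2}{(1+q)^3}-\frac{(x_0-x)^2}{(1-q)^3}\Big].\end{aligned}$$
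In this average, conditionally on (A1), the vector $PAu$ has independent $\mathcal N(0,\theta_q/N)$ entries. It is independent of the two independent GOE matrices $PAP$ and $W$.

## Appendix B: Proof of Theorem 1

For $\mathbf y\perp\sigma^0,\sigma^1$,
$$f(r\sigma_\gamma+\mathbf y)=r^3f(\sigma_\gamma)+r^2\,\mathbf h\cdot\mathbf y+\tfrac r2\,\mathbf y\cdot M_\gamma\mathbf y+Z(\mathbf y).$$
Here $\mathbf h=\gamma\beta\sqrt s\,PAu$ is parallel to $\mathbf v_{\rm Hess}$, and $|\mathbf h|\to d$. The matrix $M_\gamma=P\nabla^2f(\sigma_\gamma)P$ is GOE and independent of $\mathbf h$. The two Hessians determine the first three terms and are independent of the last. Hence $Z(\mathbf y)\to0$ at any point chosen from the Hessians.

The middle terms form a 2-spin model in a field, whose ground state is classical (see [12]). With Lagrange multiplier $r\zeta$, their maximum over $|\mathbf y|^2=1-r^2$ tends to
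$$\inf_{\zeta>2}\tfrac r2\big[\zeta(1-r^2)+r^2d^2t_\zeta\big]=r\sqrt{(1-r^2)(1-r^2+d^2r^2)}.$$
It is approached by $\mathbf y\propto(\zeta-M_\gamma)^{-1}PAu$.

**Lower bound.** Fix $\gamma$. The projection of the path on the plane of $\sigma^0,\sigma^1$ must meet the line $\mathbb R\sigma_\gamma$. Apply the above at the first meeting. Since $f(\sigma_\gamma)>0$, a projection $-r\sigma_\gamma$ does no better than $r\sigma_\gamma$.

**Construction.** Fix $0<\ell<-\epsilon_{\rm curv}/\sqrt3$. The polynomial
$$r^2(1-r^2)(1-r^2+d^2r^2)-(\ell-f(\sigma_\gamma)r^3)^2$$
has at most three positive roots, by Descartes' rule. It is nonpositive at $0$ and $1$, so its positivity set in $[0,1]$ is an interval. That interval contains the root of $f(\sigma_\gamma)r^3=\ell$ if this root is below $1$.

It follows that the set of $(\gamma,r)$ where the bracket in (1) is below $-\sqrt3\ell$ has nonempty interval fibres. Being relatively open, it contains a curve from $(0,1)$ to $(1,1)$. Lift this curve using the vectors $\mathbf y$ above, with a continuous, nearly optimal $\zeta>2$. The lifts are equicontinuous with high probability, so convergence on a finite net gives uniform convergence. Finally let $\ell\uparrow-\epsilon_{\rm curv}/\sqrt3$. ∎

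## Appendix C: Locating the lowest saddle

Put $\chi=2q/(1+q^2)$ and $X=\chi+1/\chi$. Differentiation gives
$$\partial_q\Sigma=\frac{\chi^3}{2(1-\chi^2)^2}\Big(at_x+\frac1{at_x}-X\Big)\Big(X-\frac a{t_x}-\frac{t_x}a\Big).$$
For $2<x<x_0$, the function $\Sigma(x,\cdot)$ thus has two critical points: a minimum at $\chi=at_x$, followed by a nondegenerate maximum at $\chi=a/t_x$. At the maximum, $t_x^{-2}=(1-\theta_q^2)/a^2$ and $\nu=a+(1-\theta_q)/a$. Substitution shows that its value is $\Psi(\theta_q,t_x^{-2})$, and that its derivative in $x$ is minus the expression defining $m$.

Along the ray $y=1+\kappa\theta$, the function $\Psi$ starts from zero. Its derivative is $\theta^2/[12y^2(1+\theta)^2]$ times
$$\kappa(3-6\kappa-3\kappa^2)+(2-2\kappa-2\kappa^2-10\kappa^3)\theta+\kappa(1-2\kappa-5\kappa^2)\theta^2 .$$
This expression, divided by $\kappa$, decreases in $\kappa$. At $\kappa=2/5$ it equals $\frac6{125}(1+5\theta-5\theta^2)>0$. At $\kappa=5/12$ it equals $(-15+166\theta-505\theta^2)/1728<0$. Every zero of $\Psi$ with $0<\theta<1$ and $y\ge1$ therefore satisfies
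$$y=1+\kappa\theta,\qquad 2/5<\kappa<5/12.\tag{C1}$$
In particular $m=t[1+\theta-(1-5\theta)\kappa]/6>0$ at every zero. The value of the maximum is positive as $x\downarrow2$ and negative as $x\uparrow x_0$, so it has exactly one zero $x_*$.

By (C1), $b<a<1$. Since $\epsilon_0>\epsilon_{\rm gs}$ gives $a^2>0.7$, we also have $\theta<1/2$.

For $x\le x_0$, the derivative $\partial_x\Sigma$ increases with $q$, so $\partial_x\Sigma(x_*,\bar q)<0$. As $\Sigma$ is concave in $x$, it follows that $\Sigma(x,\bar q)<0$ for $x\ge x_*$. For $x\ge x_0$ we have $\partial_x\Sigma\le1-7x/12<0$. Altogether, $\Sigma<0$ on $\{x\ge x_*,\ \bar q\le q<1\}$ except at $(x_*,q_*)$. At that point $\nabla\Sigma=(-m,0)$ and $\partial_q^2\Sigma<0$.

At the same point, $\nu=\nu_*:=a+b$, and $\partial x/\partial q=a-1/b\ne0$ in (A1). We may thus use $(x,u)$ as local coordinates, with $q=q(x,\nu)$. Take any $L=N^{o(1)}$ with $L\ge\log^2N$, and define the window
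$$\mathcal W:\qquad|x-x_*|\le L/N,\qquad|\nu-\nu_*|,\ |\vartheta-\theta|\le L/\sqrt N .$$
The spectral gap at $\sigma^0$ excludes other stationary points near $q=1$. Elsewhere we apply the first moment bound. With probability tending to one, every stationary point $\sigma\ne\sigma^0$ of the cap with $x\ge x_*-L/N$ lies in $\mathcal W$.

## Appendix D: The lowest saddles are nearly orthogonal

Here $q=q_*$. Put $Z_*=(x_*-q\nu_*)/(3\sqrt s)>0$. A *$\delta$-well* is a critical point $u$ of $f$ on the slice of overlap $q_*$ such that
$$|\nu-\nu_*|<\delta,\qquad|Z(u)-Z_*|<\delta,\qquad K>x_*-2-\delta .$$
In $K$ we use the multiplier $x=q\nu+3\sqrt sZ(u)$. Let $\tau$ be the third derivative of the cubic form $f$ in the direction $e-K^{-1}PAu$, and set
$$\tau_*=\frac{2q\theta}{\sqrt s}\Big(t-\frac1{(1-\theta)t}\Big)\ne0 .$$
A *$(\delta,\eta)$-defect* is either a $\delta$-well with $|\tau-\tau_*|>\eta$, or a pair of distinct $\delta$-wells with $|u\cdot u'|>\eta$.

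**Lemma 4.** *For each $\eta>0$ and $C$ there is $\delta>0$ such that the expected number of $(\delta,\eta)$-defects on the event $\|\nabla^3f\|\le C$ is at most $e^{-c_0N}$. The same bound holds for stationary points in $\mathcal W$ with $|\tau-\tau_*|>\eta$.*

*Proof.* As $\delta\to0$, the exponential rate of the expected number of wells tends to $\Sigma(x_*,q_*)=0$.

**One well.** Condition on a well at $u$, and put $p=K^{-1}PAu$. Then $PAu\cdot p$ concentrates near $\theta t$. With $T=\nabla^3f$ we have $\sqrt s\,T(e,\cdot,\cdot)=q\nabla^2f(\sigma)-\nabla^2f(\sigma^0)$. Up to errors that vanish with $\delta$, this gives
$$\sqrt s\,T(e,e,e)=q\mu-2x_0s-q^2\nu_*,\qquad\sqrt s\,T(e,e,-p)=2q\theta t .$$
The terms $T(e,p,p)=p\cdot(qW-\sqrt sA)p$ and $T(p,p,p)$ involve Gaussian variables independent of $p$, so they concentrate at zero. The total is $\tau_*$, and fixed deviations have exponentially small probability. The same computation applies to stationary points in $\mathcal W$.

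**Two wells.** Let $R=u\cdot u'$. The gap of $K$ keeps $R$ away from $1$. Since $Z$ is odd and $Z_*>0$, it also stays away from $-1$.

In the two-point Kac–Rice formula, bound the determinants by Cauchy–Schwarz. The gradient components orthogonal to $u,u'$ have correlation $\varrho=R-\theta R(1-R)$. In the plane of $u,u'$, first condition on the values of $\nu$ and $Z$, then on the two angular derivatives. As $\delta\to0$, the rate is at most
$$\Sigma_2=\frac12\log\frac{1-R^2}{1-\varrho^2}+\frac{\alpha_2^2R^2}{1+R^2}+\frac{\alpha_3^2R^3}{1+R^3}-\frac{\Big(\frac{\sqrt{6(1-\theta)}\,\alpha_2R}{1+R^2}+\frac{3\sqrt\theta\,\alpha_3R^2}{1+R^3}\Big)^2}{\frac{6(1-\theta)}{1+R^2}+\frac{3\theta(1+R)}{1-R+R^2}} .$$
Here $\alpha_2=\nu_*/\sqrt2$ and $\alpha_3=\sqrt6Z_*$. With $r=y/(1+\theta)$, their squares are $(1-\theta)(1+r)^2/(2r)$ and $\theta(1+2r)^2/(3r)$.

It remains to show that $\Sigma_2<0$ for $0<|R|<1$. Put
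$$U=2-\theta(1-R),\qquad B=2(1+R)+\theta R^2U,\qquad D=2R(1+\theta R)+(1-R)^2U,$$
$$Q_0=(1+R)(1-\tfrac23R+R^2),\qquad Q=(1-\theta)Q_0+\tfrac23\theta R(1+R^2).$$
The quantities $U,B,D$ are positive. With $\zeta=\theta R^2U/B$,
$$\log\frac{1-\varrho^2}{1-R^2}=2\operatorname{artanh}\zeta\ge2\zeta+\tfrac23\zeta^3 .$$
Clearing denominators gives
$$-\frac{2(1+R)^2BD}{\theta^3R^2}\,\Sigma_2\ge T_1+T_2+T_3+T_4,$$
where
$$T_1=2(1-2R+3R^2-6R^3+R^4-R^6),\qquad T_2=2\theta R^2(1-R)(R^3+3R-2),$$
$$T_3=\frac B{1+\theta}\Big[2(1-\kappa)R(1+R^2)-\frac{(1-\kappa)^2Q}y\Big],\qquad T_4=\frac{2R^4U^3(1+R)^2D}{3B^2}.$$
We bound these terms using (C1) and $\theta<1/2$.

For $R=-h<0$, we have $B\le2$ and $Q\le1$. Hence
$$T_1\ge2+4h+6h^2+12h^3,\qquad T_2\ge-2h^2-10h^3,\qquad T_3\ge-4.8h-0.72,\qquad T_4\ge0 .$$
The sum is positive.

For $R>0$, we have $T_2\ge-2R^2(1-R)^2$. Also $T_4\ge\frac{64}{25}R^6$, because
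$$U^3\ge8R,\qquad D\ge2R(1+\theta R),\qquad\frac{B^2}{(1+R)^2}\le(2+\theta R)^2\le\tfrac{25}6(1+\theta R).$$
Next, $Q\le(1-\theta/2)Q_0$ implies $BQ/y\le2(1+R)Q_0(1-2\theta/5)$. Together with $U\ge(3+R)/2$, this yields
$$(1+\theta)T_3\ge\tfrac76R(1+R^2)\big[2(1+R)+\tfrac\theta2R^2(3+R)\big]-\tfrac{18}{25}(1+R)Q_0\big(1-\tfrac{2\theta}5\big).$$
The resulting lower bound on the sum is affine in $\theta/(1+\theta)$, so it suffices to check $\theta=0$ and $\theta=1/2$. At these two values it is at least, respectively,
$$\tfrac1{75}(96-197R+439R^2-497R^3+121R^4+42R^6),$$
$$\tfrac1{100}(161-296R+529R^2-638R^3+136R^4+58R^5+75R^6).$$
Taking partial sums three times shows that each polynomial, divided by $(1-R)^3$, has positive Taylor coefficients. Both are therefore positive on $[0,1)$. ∎

From now on, "saddle" means an index-1 point in $\mathcal W$ with $K>x_*-2-\delta/4$. The other index-1 points in $\mathcal W$ have exponentially small expected number. By the implicit function theorem, each saddle lies within $o(1)$ of a $\delta/2$-well.

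A well with $|\tau-\tau_*|<|\tau_*|/2$ carries at most one saddle. To see this, continue the well to nearby slices, and let $F$ be its value as a function of the polar angle. Saddles are zeros of $F'$ with $F''>0$. Two of them would force $F'$, $F''$ and $F'''$ to be $o(1)$ at the well. But the curve of wells has tangent $e-p+O(|F'|)$, so $F'''=\tau+O(|F'|+|F''|)$, a contradiction.

For small $\eta$, the absence of $(\delta/2,\eta)$-defects thus implies $|u\cdot u'|\le\eta+o(1)$ for all distinct saddles.

## Appendix E: One saddle at fixed Hessian

Diagonalize $A$, and let $A^\circ$ be the diagonal matrix of semicircle quantiles in the same order. Put $\mathcal L(\psi)=\operatorname{Tr}\psi(A)-\operatorname{Tr}\psi(A^\circ)$. We use two facts about the GOE.

- For a suitable $L=N^{o(1)}$, we have $\operatorname{Tr}(A-A^\circ)^2\le L/N$ with probability tending to one [13]. We call such an $A$ *rigid*.
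- For smooth $\psi$, the statistic $\mathcal L(\psi)$ is tight [14].

Write $X\prec Y$ if for every $D$ there is $C$ such that $|X|\le L^CY$ outside an event of probability $e^{-L^D}$. The normalized weights below have second moments at most $e^{L^C}$, so these exceptional events contribute negligibly.

### 1. The determinant

Fix a rigid $A$, and let $q-q_*\prec N^{-1/2}$ and $x-x_*\prec N^{-1}$. Extend $W$ to an $n\times n$ GOE matrix, and set
$$M=x-qA-\sqrt sW,\qquad G=M^{-1},\qquad\bar G=(x-st_x-qA)^{-1}.$$
For a matrix $Y$ and vectors $p,p'$, all of bounded norm and independent of $W$,
$$\operatorname{Tr}Y(G-\bar G)\prec1,\qquad p\cdot(G-\bar G)p'\prec N^{-1/2}.\tag{E1}$$

To prove this, note that $A$ is $o(1)$-close in norm to a rotated GOE sample. Thus $\|qA+\sqrt sW\|\to2$ and $N^{-1}\operatorname{Tr}G-t_x\to0$. At exponentially small cost, we may replace the inverse by a smooth Lipschitz function. Then $\operatorname{Tr}YG$ and $\sqrt N\,p\cdot Gp'$ are sub-Gaussian with bounded variance.

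With $\bar g=N^{-1}\mathbb E\operatorname{Tr}G$, Gaussian integration by parts gives $(x-s\bar g-qA)\,\mathbb EG=1+O(1/N)$ in norm. Hence
$$\bar g=\int\frac{d\rho(\lambda)}{x-s\bar g-q\lambda}+O_\prec(1/N).$$
The exact equation has the root $t_x$, where its right side has slope $st_x^2/(1-q^2t_x^2)<1$. So $\|\mathbb EG-\bar G\|\prec1/N$, which proves (E1).

Now differentiate $\log\det M$, first from $A^\circ$ to $A$, then in $q$, then in $x$, using (E1) each time.

- The first derivative is $-q\operatorname{Tr}\bar G(A-A^\circ)+O_\prec(N^{-1/2})$, since $\operatorname{Tr}|A-A^\circ|\prec1$.
- The $q$-derivative is $O_\prec(1)$, since $\operatorname{Tr}GA$ and $qs^{-1/2}\operatorname{Tr}GW$ both equal $Nqt_x^2+O_\prec(1)$.
- The $x$-derivative is $Nt_x+O_\prec(1)$.

As $c=q_*t$, we obtain
$$\log\det M=N\Omega(x)+\mathcal L\big(\log(1-c\lambda+c^2)\big)+\xi(W)+o(1),\tag{E2}$$
where $\xi=\log\det^+(x_*-q_*A^\circ-\sqrt{s_*}W)-N\Omega(x_*)$. This variable is sub-Gaussian. Its mean is bounded, because for a GOE matrix $A$ both $\log\det M-N\Omega(x)$ and the linear statistic are tight.

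With $G_{jl}=A^ju\cdot GA^lu$, Schur's formula gives
$$\det K=G_{00}\det M,\qquad S=\mu-x+G_{11}-G_{01}^2/G_{00}.$$

### 2. A change of measure

Let $\mathbf P$ be the law of $u=w(A)^{1/2}g/|w(A)^{1/2}g|$, where $g$ is a standard Gaussian vector. Then $du=\det w(A)^{1/2}\,\Upsilon^{n/2}\,d\mathbf P$, with
$$\Upsilon=u\cdot w(A)^{-1}u=\theta+\frac{(1-\theta)\vartheta+(\nu-\nu_*)((1-\theta)\nu-\nu_*)}\theta .$$
The measure $w\rho$ has Stieltjes transform $1/(z-\nu_*-\theta t_z)$. It therefore has mass one, mean $\nu_*$ and variance $\theta$. Evaluating the transform at $z=c+1/c$ shows that $G_{11}-G_{01}^2/G_{00}$ concentrates at $\theta t$. Since $\mu=x_*-\theta t$ at $(x_*,q_*)$, we get $S\prec N^{-1/2}$.

After this change of measure, the exponential rate in (A2) is $\Sigma(x,q)+\Delta$, where
$$\Delta=\frac{\nu^2-a^2-b^2}4+\frac12\log\frac{\theta\,\Upsilon}{\theta_q}-\frac{(1-\theta_q)\vartheta}{2\theta_q}.$$
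We used $\int\log w\,d\rho=\log\theta-(a^2+b^2)/2$. Both $\Delta$ and its gradient vanish at $(q,\nu,\vartheta)=(q_*,\nu_*,\theta)$. Let $J(\nu,\vartheta)$ be $\Sigma+\Delta$ at $x=x_*$. It vanishes to second order at $(\nu_*,\theta)$.

By (E2), the intensity of saddles is
$$(C+o(1))\sqrt N\,e^{\mathcal L(\varphi)-mN(x-x_*)}\,I\,dx,\qquad I=\mathbb E_{g,W}\big[e^{NJ+\xi}S_+;\mathcal W\big].\tag{E3}$$

### 3. The factor $I$ does not depend on the Hessian

**Upper bound.** In (A2), replace the determinant by $e^{N\Omega}$ and average over $A$. At $x=x_*$ the result is of order $N\int e^{N\Sigma}d\nu=O(\sqrt N)$. By Markov's inequality, with probability tending to one, $A$ is rigid and
$$\mathbb E_g[e^{NJ};\mathcal W]\le L,\tag{E4}$$
with at most $e^{-L}$ coming from outside the $(\nu,\vartheta)$ window of half the size. Call such an $A$ *good*. For good $A$, we have $I\prec N^{-1/2}$.

**Lower bound.** Taylor expansion gives
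$$S=\frac1N\sum_i\psi(\lambda_i)(g_i^2-1)+S'+O_\prec(1/N).$$
Here $S'$ is linear in $G-\bar G$, and
$$\psi(\lambda)=w(\lambda)\Big[\frac{t(\lambda-\bar\lambda)^2}{1-c\lambda+c^2}+\text{an affine function}\Big],$$
where $\bar\lambda\in[-2,2]$ is the limit of $G_{01}/G_{00}$. The bracket has a pole, so $\psi\not\equiv0$.

Given $g$, we have $|S'|\le C/\sqrt N$ and $\xi\ge-C$ with probability at least $1/2$. By the central limit theorem, the first term of $S$ exceeds $(C+1)/\sqrt N$ with probability bounded below. Since $NJ$ is tight under $\mathbf P$,
$$I\ge c_0N^{-1/2}.\tag{E5}$$

**Comparison.** Keep $W$ fixed and make any of the following changes.

1. Move $x$ within $\mathcal W$.
2. Replace $A$ by another good diagonal matrix $A'$, keeping $g$.
3. Resample the component of $g$ along a unit vector $p$ that depends only on $A$.

Each change moves $\nu,\vartheta,q$ and $G_{jl}$ by $O_\prec(1/N)$. For the first this is immediate. For the second, $u$ and $Au$ move by $O_\prec(1/N)$. The remaining term in the resolvent identity is controlled by $\operatorname{Tr}|A-A'|\prec1$ and $\|GA^ju\|_\infty\prec N^{-1/2}$. For the third, $u$ moves by $O_\prec(N^{-1/2})$ along $w(A)^{1/2}p$, and each cross term gains another factor $N^{-1/2}$ by (E1).

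So $NJ$ changes by $o(1)$ and $S$ changes by $O_\prec(1/N)$. By (E4) and (E5), the integrand of $I$ changes by $o(I)$ in $L^1$.

The first two changes show that $I=(1+o(1))I_N$ for a deterministic $I_N=N^{-1/2+o(1)}$. The third, with $p\propto w(A)^{1/2}v$, shows that
$$z'=\frac{\sqrt N\,u\cdot v}{\sqrt{v\cdot w(A)v}}=(1+o(1))\,g\cdot p$$
remains asymptotically standard normal under the weight. Put
$$z=mN(x-x_*)-\mathcal L(\varphi)+c_N',$$
with a suitable deterministic $c_N'=(1+o(1))\log N$. By (E3), uniformly over good $A$, the intensity of the points $(z,z')$ converges to $e^{-z}dz\,d\Phi(z')$ on rectangles with $z$ bounded below.

## Appendix F: Several saddles, and proof of Theorem 2

### 1. Factorization

Fix $k$ and a good $A$. Consider $k$ points of $\mathcal W$ with
$$R:=\max_{i\ne j}|u_i\cdot u_j|\le2\eta,\qquad R':=\max_{i\ne j,\ 0\le l\le2}|u_i\cdot A^lu_j| .$$
We claim that, for small $\eta$, the expected number of such $k$-tuples of saddles in given rectangles is asymptotic to the product of the one-point expectations.

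**Gradients.** With $R_{ij}=u_i\cdot u_j$, the covariance of $\nabla Z(u_i)$ and $\nabla Z(u_j)$ is
$$\frac{R_{ij}^2+2R_{ij}u_ju_i^T}{2N}.$$
The value prescribed by (A1) lies in the span of $u_i$ and $Au_i$. Expanding in the off-diagonal blocks, the joint density is the product of the marginal densities times $\exp O(NRR'^2+R^2)$.

Under $\mathbf P^{\otimes k}$, the event $R'>h$ has probability at most $Ce^{-c_0Nh^2}$. For small $\eta$, this dominates the interaction. Conditioning changes each Hessian by a matrix of bounded rank, so Hölder's inequality bounds the normalized determinants by $e^{L^C}$.

We may therefore assume $R'\prec N^{-1/2}$, and the density factorizes up to $1+o(1)$. We may likewise assume $u_i\cdot\bar GA^lu_j\prec N^{-1/2}$. By (E1) and Schur's formula, the vectors $p_i=K_i^{-1}P_iAu_i$ then satisfy
$$p_i\cdot u_j\prec N^{-1/2}\qquad(i\ne j)\tag{F1}$$
whenever $W_i$ has the GOE law.

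**Removing the conditioning.** Gaussian regression adds to $Z$ the form $\sum_j(u_j\cdot\,)^2(d_j\cdot\,)$. Inverting the covariance above gives $|d_j|\prec1$, and $d_j\cdot u_i\prec N^{-1/2}$ for $i\ne j$.

The term $j=i$ does not affect $W_i$. Each other term adds the compression of $u_jh^T+hu_j^T$, with $|h|\prec N^{-1/2}$. By (F1), this changes $\log\det K_i$ by $o(1)$ and $S_i$ by $O_\prec(1/N)$.

**Removing the correlations.** Let $X,Y$ be symmetric matrices on the ranges of $P_i,P_j$. Without conditioning,
$$\tfrac N2\operatorname{Cov}(\operatorname{Tr}XW_i,\operatorname{Tr}YW_j)=R_{ij}\operatorname{Tr}XY+2Xu_j\cdot Yu_i .$$
Call this block operator $\mathcal C$. Write $(W_i)=\mathcal C^{1/2}(W_i^0)$ with independent GOE matrices $W_i^0$. Since $|\sqrt\lambda-1|\le|\lambda-1|$,
$$\mathbb E\big[\operatorname{Tr}X(W_i-W_i^0)\big]^2\le\frac CN\Big(R^2\operatorname{Tr}X^2+\sum_{j\ne i}|Xu_j|^2\Big).\tag{F2}$$

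The cross-covariance of $W_i$ and $W_i^0$ is a positive semidefinite operator. In its eigenbasis, rotate each coordinate of $W_i^0$ into that of $W_i$ at constant speed, as in the Maurey–Pisier argument. At every time, the position is GOE, the velocity is independent of it, and the velocity obeys the bound (F2).

The gradients of $\log\det K_i$ and $S_i$ in $W_i$ are $-\sqrt sK_i^{-1}$ and $\sqrt s\,p_ip_i^T$. By (F1) and (F2), these two quantities change along the rotation by $O_\prec(N^{-1/2})$ and $O_\prec(1/N)$.

Each factor $S_+$ is thus replaced by an independent copy, up to $O_\prec(1/N)$. By (E4) and (E5), this error is negligible after integration. The claim follows. The proof also shows that tuples with $N^{-1/4}<R\le2\eta$ have expected number $o(1)$.

### 2. Rare landscapes do not carry the moments

Lemma 4 makes defects unlikely. We must also show that landscapes with defects contribute $o(1)$ to the moments just computed. Choose $\delta$ in Lemma 4 for $\eta/2$. Let $\mathcal B$ be the set of landscapes with $\|\nabla^3f\|\le C$ that have a $(\delta/2,\eta)$-defect. Wells persist under small perturbations. So every landscape within some fixed norm distance $c_1$ of $\mathcal B$ has a $(\delta,\eta/2)$-defect.

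First, $k$ nearly orthogonal saddles exist with probability bounded below. Let $X$ count the saddles with $z\ge-\log\Lambda$ whose wells belong to no $(\delta/2,\eta)$-defect. Lemma 4, Appendix E and the factorization for two points give, for $A$ in a set of probability tending to one,
$$\mathbb E[X|A]=\Lambda+o(1),\qquad\mathbb E[X(X-1)|A]\le\Lambda^2+o(1).$$
For large $\Lambda$, Chebyshev's inequality yields $k$ saddles with $R\le N^{-1/4}$ with probability at least $1/2$.

Now average over $A$ as well, and condition on $k$ stationary points with $(x,\nu)$ in the window and $R\le N^{-1/4}$. The total Kac–Rice mass of these configurations is at most $e^{o(N)}$. Take as reference the conditional law with orthogonal directions and parameters $(x_*,q_*)$. By rotation invariance and Gaussian regression, each conditional law can be coupled to the reference within $o(1)$ in norm, up to a rotation and with probability $1-e^{-c_0N}$.

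The distance from $f$ to $\mathcal B$ concentrates exponentially about its median under the reference law. Suppose this median were below $c_1/2$. Then the expected number of $k$-tuples in landscapes without a $(\delta,\eta/2)$-defect would be exponentially small. This contradicts Lemma 4 and the existence just proved. The median is therefore at least $c_1/2$, and the expected number of $k$-tuples on $\mathcal B$ is exponentially small. The same holds on $\{\|\nabla^3f\|>C\}$ for large $C$.

### 3. Conclusion

Outside these two events, all tuples of distinct saddles have $R\le2\eta$. By Markov's inequality, the mixed factorial moments up to order $k$, conditional on $A$ and restricted to the complement of the two events, converge in probability to Poisson moments.

Since $k$ is arbitrary, the Bonferroni inequalities show that the points $(z,z')$ converge, conditionally on $A$, to a Poisson process of intensity $e^{-z}dz\,d\Phi(z')$. By Appendix C, $\sigma^*$ is the point with the largest $z$. Its coordinates are therefore asymptotically independent Gumbel and normal variables. Substituting $B_N=N(x_0-x)/\sqrt3$ proves Theorem 2. ∎

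## Appendix G: Proof of Corollary 3

**The linear statistic and the soft modes.** We use Johansson's change of variables [14]. Let $\psi$ be smooth with compact support. The map $\lambda_i\mapsto\lambda_i+h\psi(\lambda_i)/N$ multiplies the GOE eigenvalue measure by
$$\exp\big(hX_\psi-\tfrac12h^2V(\psi)+o(1)\big),$$
where the error is bounded and tends to zero in probability. Here $X_\psi=\mathcal L(\Xi\psi)+\text{const}+o(1)$ in probability, and
$$\Xi\psi(\lambda)=\int\frac{\psi(\lambda)-\psi(\lambda')}{\lambda-\lambda'}\,d\rho(\lambda')-\frac{\lambda\psi(\lambda)}2,$$
$$V(\psi)=\frac12\iint\Big(\frac{\psi(\lambda)-\psi(\lambda')}{\lambda-\lambda'}\Big)^2d\rho\,d\rho+\frac12\int\psi^2d\rho .$$
Hence $\mathbb E[Fe^{hX_\psi}]=e^{h^2V(\psi)/2}\,\mathbb EF+o(1)$, uniformly over $|F|\le1$ invariant under the map.

In Chebyshev polynomials,
$$\varphi=\text{const}+\sum_{j\ge1}\frac{a^j+b^j-2c^j}j\,T_j(\lambda/2),\qquad\Xi\,U_{j-1}(\lambda/2)=-T_j(\lambda/2).$$
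So $\varphi=\Xi\psi+\text{const}$ near $[-2,2]$, for a smooth $\psi$ with $V(\psi)=V$. Taking $F=1$ shows that $\mathcal L(\varphi)$ is asymptotically normal with variance $V$.

Split $\psi=\psi_1+\psi_2$ with a smooth cutoff, so that $\psi_1=0$ above $2-\delta$ and $\psi_2=0$ below $2-2\delta$. Because $\rho$ vanishes like a square root at the edge, $V(\psi_2)=O(\delta)$.

With probability tending to one, the top $o(N)$ eigenvalues exceed $2-\delta$. On that event, any function of them is invariant under the map for $\psi_1$. Letting $\delta\to0$, they are asymptotically independent of $\mathcal L(\varphi)$, and hence of the barrier by Theorem 2. By rotation invariance, the eigenvectors are independent of the eigenvalues and $B_N$ jointly. This proves part 2.

**The explained share.** The limit laws in part 1 now follow from Theorem 2, since the Gumbel law has variance $\pi^2/6$. For any predictor, $\mathbb E(B_N-\hat B)^2\ge\mathbb E\operatorname{Var}(B_N|A)$, and Fatou's lemma gives the stated bound.

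Since $a>b,c$, we have $V>0$. Summing the series and using (C1),
$$e^{2V}=\frac{(1-ac)^4(1-bc)^4}{(1-a^2)(1-b^2)(1-ab)^2(1-c^2)^4}=\frac{16(1+\kappa)^4(1+\theta)(1+\kappa\theta)}{(\kappa+\theta)(2-\kappa+\kappa\theta)(2+\kappa+\kappa\theta)^4}.$$
As $\kappa(1+\theta)(1+\kappa\theta)\le\kappa+\theta$,
$$e^{2V}\le\frac{16}{\kappa(2-\kappa)}\Big(\frac{1+\kappa}{2+\kappa}\Big)^4\le25\Big(\frac{17}{29}\Big)^4<2.96<e^{\pi^2/9}.$$
Thus $V<\pi^2/18$, which is the bound of one quarter.

**The direction.** The function $w$ is increasing on a neighborhood of $[-2,2]$. So the top eigenvector of $A$ maximizes $v\cdot w(A)v$, and the maximum tends to $w(2)$. Part 3 follows from Theorem 2. ∎
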